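# THE FRANK–WOLFE THEOREM WITH POWERS OF QUADRATIC FORMS: THE SQUARE ROOT AND THE OTHER EXCEPTIONS

Claude

*Autonomous unpublished manuscript*

### Abstract

Consider minimizing, under linear constraints, an arbitrary quadratic function plus multiples of powers $(x^TBx)^{r/2}$, $r>0$, $r\ne2$, of positive semidefinite forms. We determine the signs and exponents for which every such program that is feasible and bounded below has an optimal solution. There are exactly three exceptions: a square root with positive coefficient, two Hölder conjugate exponents with positive coefficients, and one exponent occurring with both signs. For positive coefficients and non-exceptional exponents, a necessary and sufficient test for existence is given. For a sum of $p$ square roots with positive coefficients, a finite infimum is approached along a polynomial curve of degree at most $2^p-1$, and this bound is best possible.

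## 1. Introduction

Craven, Mond and Parida [8] asked how to ensure, before computing, that a program with objective $f(x)+\sum_j(x^TB_jx)^{1/2}$ has an optimal solution. They gave a sufficient condition under pseudoconvexity assumptions, and showed by examples that it is not necessary. When the square roots are absent, $f$ is quadratic and the constraints are linear, much more is known, and no convexity is needed. A finite infimum is then always attained (Frank and Wolfe [10]), and Eaves [9] gave a necessary and sufficient test for existence.

This paper determines which terms of the above kind can be added to a quadratic program without losing the Frank–Wolfe theorem. Consider the problem

$$(P):\quad \text{Minimize } F(x)\equiv f(x)+\sum_{j=1}^p\lambda_j(x^TB_jx)^{r_j/2}\quad\text{subject to } x\in X,$$

where $X=\{x\in R^n:x\ge0,\ g(x)\ge0\}$, $g$ is affine, and $f(x)=x^TQx+c^Tx$ with $Q$ symmetric, possibly indefinite. Each $B_j$ is symmetric positive semidefinite, $\lambda_j\neq0$ and $r_j>0$. Terms with $r_j=2$ are included in $f$. Affine expressions can be placed under the powers by fixing a variable at 1. The exponent $r_j=1$ gives the terms of [8], while $r_j=3/2$ and $r_j=3$ arise in models of trading costs and in cubic regularization.

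Theorem 1 gives the complete list of signs and exponents for which a finite infimum is always attained. In particular, among programs with positive coefficients and a single exponent, *the square root is the only power for which the Frank–Wolfe theorem fails*. The positive part of Theorem 1 also allows integer variables when the data are rational. For positive coefficients, Theorem 2 extends the test of Eaves to all non-exceptional exponents. Theorem 3 shows that, for rational exponents and unless NP = coNP, these are exactly the cases in which nonexistence has short certificates.

Theorem 4 describes what survives for sums of square roots. A finite infimum is always that of a convex restriction of the problem. The truncated programs used in [8] converge to it at a rate whose exponent depends only on $p$.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm and $e$ is the vector of ones. Write $B_j=A_j^TA_j$ and $|x|_j=(x^TB_jx)^{1/2}=\|A_jx\|$. This is a seminorm, which vanishes exactly when $B_jx=0$. The matrix $Q$ is *copositive* on a cone if $d^TQd\ge0$ for every $d$ in the cone.

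Two types of feasible set are allowed in the existence theorem.

(I) $X=K+C$, where $K$ is nonempty and compact, and $C$ is a polyhedral cone containing no line.

(II) $X$ is the set, assumed nonempty, of points of a rational polyhedron in $R^n_+$ at which specified coordinates are integers. Here $C$ denotes the recession cone of the polyhedron, and $Q$ and the $B_j$ are assumed rational.

A nonempty polyhedron in $R^n_+$ is of type (I), with $K$ a polytope and $C$ its recession cone. A *step* is any vector of $C$ in case (I), and any integer vector of $C$ in case (II). Thus $x+td\in X$ whenever $x\in X$, $d$ is a step and $t$ is a nonnegative integer.

For $\rho\ge1$, define

$$C_\rho=\{d\in C:\ B_jd=0\text{ whenever }r_j>\rho,\ \text{ and }\ d^TQd=0\text{ if }\rho<2\}.$$

Let $E^+$ and $E^-$ be subsets of $(0,\infty)\setminus\{2\}$. We say that (P) has *exponents in* $(E^+,E^-)$ if $r_j\in E^+$ whenever $\lambda_j>0$, and $r_j\in E^-$ whenever $\lambda_j<0$. The following conditions will be used.

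**CONDITION 1.** $1\notin E^+$.

**CONDITION 2.** *There are no $r,s\in E^+$ with $1/r+1/s=1$.*

**CONDITION 3.** $E^+\cap E^-=\emptyset$.

For $x,d\in R^n$, put

$$\mu(x,d)=\nabla f(x)^Td+\sum_{r_j=1}\lambda_j|d|_j,$$

$$\pi_{x,d}(t)=(d^TQd)t^2+\mu(x,d)t+\sum_{r_j\ne1}\lambda_j|d|_j^{r_j}t^{r_j}.\tag{2.1}$$

The *leading term* of such a sum is the highest power of $t$ with a nonzero coefficient. As $t\to\infty$, the function $F(x+td)$ differs from (2.1) by factors $1+o(1)$ in the terms of the last sum and by a bounded remainder. Under Condition 3 the terms of that sum cannot cancel. Hence $F(x+td)\to-\infty$ if and only if $\pi_{x,d}$ has a negative leading coefficient.

If $Q$ is copositive on a polyhedral cone $N$, the zeros of $d^TQd$ in $N$ form the union of the polyhedral cones

$$Z_L=\{d\in L:\ d^TQd'=0\text{ for all }d'\in L\},\qquad L\text{ a face of }N.\tag{2.2}$$

Indeed, a zero in the relative interior of $L$ minimizes the form on $L$, so the gradient there is orthogonal to $L$.

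The next lemma supplies coordinates in which the size of every term can be read off. Its strictly copositive case is the subdivision argument of Bundfuss and Dür [7].

**LEMMA 1.** *Let $M'$ consist of some rows of a matrix $M$, and let $Q$ be copositive on $N=\{d\in C:M'd=0\}$. Then $C$ is a finite union of cones, each generated by vectors $v_1,\dots,v_m$ such that*

**(a)** *each row of $M$ is nonnegative on all the $v_i$, or nonpositive on all of them;*

**(b)** $v_i^TQv_l\ge0$ *whenever $v_i,v_l\in N$.*

*If $C$, $M$ and $Q$ are rational, the $v_i$ can be taken to be integer vectors.*

**PROOF.** We first show that any polyhedral cone $N'\subset N$ is a finite union of finitely generated cones whose generators satisfy (b). Use induction on the dimension, the cone $\{0\}$ being trivial.

Suppose that $d^TQd>0$ on $N'\setminus\{0\}$, and take a polytope that is a cross-section of $N'$. By uniform continuity, $d^TQd'>0$ for all sufficiently close points $d,d'$ of it. Cut it into small polytopes and use their vertices.

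Otherwise, let $v\ne0$ be a zero of the form in $N'$. For $d\in N'$, letting $s\to0^+$ in $(v+sd)^TQ(v+sd)\ge0$ gives $v^TQd\ge0$. Since $N'$ contains no line, each of its points is the sum of a point of a proper face and a nonnegative multiple of $v$. Apply the induction hypothesis to the proper faces, and adjoin $v$ to each set of generators. For rational data, (2.2) shows that $v$ can be chosen rational.

Now cut $C$ by the hyperplanes defined by the rows of $M$. Each resulting cone $C'$ is the sum of $N'=C'\cap N$ and the cone spanned by those generators of $C'$ that are not in $N$. Subdividing $N'$ as above gives (a) and (b). Rational generators can be scaled to integer ones. ∎

If the rows of $B_j$ are among those of $M$, then (a) gives $\|B_j\sum t_iv_i\|_1=\sum t_i\|B_jv_i\|_1$ for $t\ge0$. Seminorms with the same null space are equivalent. Hence, for $k$ in a fixed compact set, there are constants $a,b>0$ with

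$$a\sum_i(t_i|v_i|_j)^{r_j}-b\ \le\ \Big|k+\sum_it_iv_i\Big|_j^{r_j}\ \le\ b\sum_i(t_i|v_i|_j)^{r_j}+b\qquad(t\ge0).\tag{2.3}$$

The following variant of the usual decomposition of convex polynomials (see [5], [19]) is needed only for Theorem 4.

**LEMMA 2.** *Let $f$ be a polynomial such that $f(x)+\gamma\|x\|^2$ is convex on $R^n$ for some $\gamma$. Then $f(x)=q(x)+\phi(Ux)$, where $q(x)=x^TQx+c^Tx$, $U$ is an orthogonal projection, and $\phi$ is a polynomial with $\phi(Ux)\ge a\|Ux\|^3-b$ for some $a,b>0$.*

**PROOF.** Adding a polynomial of degree at most two, we may assume that $f$ is convex, $f(0)=0$ and $\nabla f(0)=0$. Then

$$0\le f(x+y)\le\tfrac12f(2x)+\tfrac12f(2y).\tag{2.4}$$

So the vectors $d$ for which $f(td)$ has degree at most two in $t$ form a subspace $V$. For $d\in V$, (2.4) gives

$$f(x+td)=f(x)+t\,\nabla f(x)^Td+t^2\beta(x),$$

where the polynomial $\beta$ is bounded, and hence equals the constant $f(d)$. The left side is convex in $x$ for every real $t$, so $\nabla f(x)^Td$ is affine in $x$. Therefore $f(x)-f(Ux)$ has degree at most two, where $U$ is the projection onto $V^\perp$.

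Suppose that the cubic lower bound fails on $V^\perp$. Then there are unit vectors $u^\nu\to u$ in $V^\perp$ and numbers $t_\nu\to\infty$ with $f(t_\nu u^\nu)/t_\nu^3\to0$. The polynomials $s\mapsto f(st_\nu u^\nu)/t_\nu^3$ are nonnegative and nondecreasing on $[0,1]$. They therefore tend to zero uniformly there, and so do their coefficients. It follows that each homogeneous part of $f$ of degree at least three vanishes at $u$. Thus $u\in V$, a contradiction. ∎

## 3. Main results

The first lemma shows that, under Conditions 1–3, existence can be decided along curves spanned by at most two directions.

**LEMMA 3.** *Let (P) have exponents in $(E^+,E^-)$ satisfying Conditions 1–3, and let $X$ be of type (I) or (II). The following are equivalent.*

**(a)** *(P) has an optimal solution.*

**(b)** *$F$ is bounded below on $X$.*

**(c)** *Both of the following hold:*

$$\pi_{x,d}\text{ is zero or has a positive leading coefficient, for all }x\in X\text{ and all steps }d;\tag{3.1}$$

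$$d^TQd'\ge0\text{ for all steps }d\in C_r,\ d'\in C_s,\text{ whenever }r,s\in E^+,\ 1<r<2<s,\ \tfrac1r+\tfrac1s>1.\tag{3.2}$$

**PROOF.** Clearly (a) implies (b), and (b) implies (3.1). Suppose that (3.2) fails. For $x\in X$, consider the feasible points

$$x+\lfloor\tau^{1/r}\rfloor d+\lfloor\tau^{1/s}\rfloor d',\qquad\tau\to\infty.$$

By the definitions of $C_r$ and $C_s$, every term of $F$ is $O(\tau)$ at these points, except $2\lfloor\tau^{1/r}\rfloor\lfloor\tau^{1/s}\rfloor d^TQd'$. That term is negative and of order $\tau^{1/r+1/s}$, so $F\to-\infty$. Thus (b) implies (c).

Now assume (c). Then $Q$ is copositive on $C_2$. Otherwise some step $d\in C_2$ has $d^TQd<0$, contrary to (3.1); in case (II), use the density of rational points in $C_2$.

Apply Lemma 1, with $M$ formed from the rows of all the $B_j$, and $M'$ from those with $r_j>2$. Then $N=C_2$ and the generators are steps. The set $X$ is a finite union of pieces

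$$\Big\{k+\sum_it_iv_i:\ k\in K',\ t_i\in\{0,1,2,\dots\}\Big\},\tag{3.3}$$

with $K'\subset X$ nonempty and compact. To see this, move the fractional parts of the coefficients into $k$, taking $K'=X\cap(K+\sum_i[0,1]v_i)$. In case (II), $K$ is a polytope such that $K+C$ is the given polyhedron. It suffices to show that $F$ attains its infimum on each piece.

Fix a piece and put $q_{il}=v_i^TQv_l$. Choose $k_i\in K'$ minimizing $\mu(\cdot,v_i)$ on $K'$, and let $\pi_i=\pi_{k_i,v_i}$.

Suppose that $\pi_i=0$. Then $q_{ii}=0$, and $B_jv_i=0$ whenever $r_j\ne1$. By Condition 1, $F(x+tv_i)$ is concave in $t$ for each $x\in X$. By (3.1) it does not tend to $-\infty$, so it is nondecreasing for $t\geq 0$. Setting $t_i=0$ in (3.3) therefore does not increase $F$. We delete all such generators.

Each remaining $\pi_i$ has a positive leading coefficient. Denote its leading exponent by $\rho_i>0$. Expand $f$ about $k$. Apply the triangle inequality to the terms with $r_j=1$, whose coefficients are negative, and apply (2.3) to the other terms. This gives

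$$F\Big(k+\sum_it_iv_i\Big)\ \ge\ \sum_ih_i(t_i)+\sum_{i\ne l}q_{il}t_it_l-b',\tag{3.4}$$

where $b'$ is a constant and

$$h_i(t)=q_{ii}t^2+\mu(k_i,v_i)t+\sum_{r_j\ne1}\theta_j\lambda_j|v_i|_j^{r_j}t^{r_j},\qquad\theta_j\in\{a,b\}.$$

By Condition 3, $h_i$ has the same exponents and signs as $\pi_i$. Hence $h_i(t)\ge a't^{\rho_i}-b''$ for $t\ge0$, with constants $a',b''>0$.

We claim that, for $i\ne l$,

$$q_{il}<0\ \Longrightarrow\ 1/\rho_i+1/\rho_l<1.\tag{3.5}$$

Let $q_{il}<0$ and, by symmetry, $\rho_i\le\rho_l$. We distinguish three cases.

**Case 1:** $\rho_i\le1$. Then $v_i\in C_1$, so (3.1) gives $\mu(x,v_i)\ge0$ for all $x\in X$. But $\mu(x+tv_l,v_i)=\mu(x,v_i)+2tq_{il}$ tends to $-\infty$. This case is impossible.

**Case 2:** $\rho_l\le2$. Then $v_i,v_l\in C_2$, contrary to Lemma 1(b).

**Case 3:** $\rho_i>1$ and $\rho_l>2$. If $\rho_i\ge2$, the claim is immediate. Otherwise $\rho_i,\rho_l\in E^+$, $v_i\in C_{\rho_i}$ and $v_l\in C_{\rho_l}$. Then (3.2) excludes $1/\rho_i+1/\rho_l>1$, and Condition 2 excludes equality.

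This proves (3.5). Put $\tau=\max_it_i^{\rho_i}$. By (3.5), every negative cross term in (3.4) is $o(\tau)$ as $\tau\to\infty$, while the first sum is at least $a'\tau-O(1)$. So $F\to\infty$ as $\tau\to\infty$, uniformly in $k\in K'$. Only finitely many vectors $t$ need be considered, and $F$ attains its infimum on the piece because $K'$ is compact. ∎

**THEOREM 1.** *For $E^+,E^-\subset(0,\infty)\setminus\{2\}$, the following are equivalent.*

**(a)** *Every program (P) with exponents in $(E^+,E^-)$ that is feasible and bounded below has an optimal solution.*

**(b)** *The same holds for all feasible sets of types (I) and (II).*

**(c)** *Conditions 1, 2 and 3 hold.*

**PROOF.** Lemma 3 shows that (c) implies (b), and (b) contains (a). If Condition 1, 2 or 3 fails, then Example (A), (B) or (C) below, respectively, contradicts (a). ∎

**COROLLARY 1.** *Fix $r>0$. Every function $f(x)+\sum_j(x^TB_jx)^{r/2}$, with $f$ quadratic, attains its infimum on every nonempty polyhedron in $R^n_+$ on which it is bounded below, if and only if $r\ne1$.*

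**THEOREM 2.** *Let $X$ be a nonempty polyhedron in $R^n_+$. Suppose that every $\lambda_j>0$, no $r_j$ equals 1, and no two exponents are conjugate. Then (P) has an optimal solution if and only if*

**(a)** $d^TQd\ge0$ *for all $d\in C_2$;*

**(b)** $\nabla f(x)^Td\ge0$ *for all $x\in X$ and $d\in C_1$;*

**(c)** $d^TQd'\ge0$ *for all $d\in C_{r_j}$ and $d'\in C_{r_l}$, whenever $1<r_j<2<r_l$ and $1/r_j+1/r_l>1$.*

**PROOF.** Take $E^+=\{r_1,\dots,r_p\}$ and $E^-=\emptyset$ in Lemma 3. A negative leading coefficient in (2.1) can only be that of $t^2$, with $d\in C_2$, or that of $t$, with $d\in C_1$. So (3.1) is equivalent to (a) and (b), and (3.2) is (c). ∎

**REMARK.** For $p=0$, Theorem 2 is the test of Eaves [9]. In general the test involves no fractional powers. It does not depend on the sizes of the $\lambda_j$, and it uses each $B_j$ only through its null space. Example (D) shows that (c) cannot be omitted.

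**THEOREM 3.** *Fix a finite set $E^+$ of positive rationals other than 2. Consider programs (P) with rational data, all $\lambda_j>0$ and all $r_j\in E^+$. If Conditions 1 and 2 hold, deciding whether an optimal solution exists is coNP-complete. Otherwise it is NP-hard, even for programs that are feasible and bounded below.*

**PROOF.** Assume Conditions 1 and 2. The form $x^TQx$ attains its infimum on $R^n_+$ exactly when $Q$ is copositive there, and this is coNP-hard to decide [16].

For membership in coNP, infeasibility is checked by linear programming, so let $X$ be nonempty. If (a) of Theorem 2 fails, there is a rational $d\in C_2$ of polynomial size with $d^TQd\le-1$. This follows from Vavasis's theorem [21] that a solvable rational system of linear inequalities and one quadratic inequality has a rational solution of polynomial size.

If (a) holds, then by (2.2) each $C_\rho$ is a finite union of polyhedral cones with descriptions of polynomial size. Conditions (b) and (c) are linear in $d$ and in $d'$ separately. A violation of either therefore occurs at extreme rays of these cones, which have generators of polynomial size. In (b), once $d$ is chosen, $x$ may be taken to be a polynomial-size solution of a linear system. All these certificates can be checked in polynomial time.

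Now suppose that Condition 1 or 2 fails. Example (A) or (B) gives a fixed program with objective $G>0$, feasible set $Y$ in a nonnegative orthant, and infimum 0. Fix $y^0\in Y$ and an integer $m\ge G(y^0)+e^Ty^0+1$. Given a graph with adjacency matrix $H$ and an integer $\kappa\ge2$, put

$$W(u)=(\kappa-1)u^T(I+H)u-(e^Tu)^2,$$

$$F(y,u)=G(y)+(e^Tu)(e^Ty)+\kappa mW(u),\qquad y\in Y,\quad u\ge0,\quad e^Tu\le1.$$

This program is of the form (P) and is bounded below. By the Motzkin–Straus theorem [15], the minimum of $u^T(I+H)u$ on the unit simplex is the reciprocal of the stability number.

If there is no stable set of size $\kappa$, then $W\ge0$. So $F>0$, and its infimum 0 is not attained. If there is such a set, the uniform distribution $u$ on it has $W(u)=-1/\kappa$, so $F(y^0,u)\le-1$. At any point with $F\le-1$ we have $(e^Tu)(e^Ty)<\kappa m(e^Tu)^2$, whence $e^Ty\le\kappa m$. This level set is compact, and the infimum is attained. ∎

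We now turn to the square roots of [8]. The following lemma treats the convex case. It is a quantitative form of facial reduction; compare Lourenço, Muramatsu and Tsuchiya [13] and Pataki and Touzov [17].

**LEMMA 4.** *Let $G(x)=\ell^Tx+\sum_{j=1}^p\|A_jx\|$ have finite infimum $v$ on a nonempty polyhedron $Y$. Then there is a polynomial curve $x(\tau)$ of degree at most $2^p-1$, lying in $Y$ for $\tau\ge0$, with $G(x(\tau))=v+O(1/\tau)$ as $\tau\to\infty$.*

**PROOF.** Use induction on $p$. Every recession direction $d$ of $Y$ has $G(d)\ge0$. Suppose first that $G(d)=0$ for such a direction only when all $A_jd=0$, as is the case for $p=0$. Then every common recession direction of $G$ and $Y$ is a direction in which $G$ is constant. Since $Y$ is polyhedral, the infimum is attained [18, Theorem 27.3], and a constant curve will do.

Otherwise, choose a recession direction $d$ with $G(d)=0$ and some $A_jd\ne0$. For each such $j$, replace $\|A_jx\|$ by $w_j^TA_jx$, where $w_j=A_jd/\|A_jd\|$. The resulting function $\tilde G$ has at most $p-1$ norms, and is constant in the direction $d$. For a unit vector $w$, and $s>0$ with $s\ge2\|z\|$,

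$$0\le\|z+sw\|-w^T(z+sw)=\frac{\|z\|^2-(w^Tz)^2}{\|z+sw\|+w^Tz+s}\le\frac{\|z\|^2}{s}.$$

Hence $\tilde G\le G$, and there is a constant $b$ such that

$$0\le G(y+td)-\tilde G(y)\le b\|y\|^2/t\qquad\text{for }t>b\|y\|.$$

In particular $\tilde G$ also has infimum $v$ on $Y$. By induction it has a curve $y(\tau)$ of the required kind, of degree at most $2^{p-1}-1$. Then $x(\tau)=y(\tau)+\tau^{2^p-1}d$ is the required curve for $G$. ∎

As in [8], let $X(\alpha)=\{x\in X:e^Tx\le\alpha\}$.

**THEOREM 4.** *Let $X$ be a nonempty polyhedron in $R^n_+$. Let $f$ be a quadratic function or, more generally, a polynomial such that $f(x)+\gamma\|x\|^2$ is convex on $R^n$ for some $\gamma$. Suppose that $F(x)=f(x)+\sum_{j=1}^p(x^TB_jx)^{1/2}$ has finite infimum $v$ on $X$. Then:*

**(a)** *There are $x^*\in X$ and a polyhedral cone $D\subset C$ such that $f$ is affine on $x^*+D$, and the infimum of $F$ on $x^*+D$ is $v$.*

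**(b)** *There is a polynomial curve $x(\tau)$ of degree at most $2^p-1$, lying in $X$ for $\tau\ge0$, with $F(x(\tau))=v+O(1/\tau)$.*

**(c)** *If $p\ge1$, the minimum of $F$ on $X(\alpha)$ is $v+O(\alpha^{-1/(2^p-1)})$ as $\alpha\to\infty$.*

*The degree in (b) and the exponent in (c) are best possible for every $p\geq 1$.*

**PROOF.** Write $f(x)=q(x)+\phi(Ux)$ as in Lemma 2, and $X=K+C$ with $K$ a polytope.

If $d\in C$ and $Ud=0$, then $F(x+td)=t^2d^TQd+O(t)$, so $d^TQd\ge0$. If also $d^TQd=0$, then

$$F(x+td)=t\Big(\nabla q(x)^Td+\sum_j|d|_j\Big)+O(1).$$

Thus $\nabla q(x)^Td$ is bounded below for $x\in X$, and consequently

$$d^TQd'\ge0\quad\text{for all }d'\in C.\tag{3.6}$$

Apply Lemma 1 with $M=M'=U$, and put $q_{il}=v_i^TQv_l$ in each cone. Call a set of generators *flat* if $Uv_i=0$ and $q_{il}=0$ for all $i,l$ in it, including $i=l$.

Let $x\in X$ satisfy $F(x)\le v+1$. Write $x=k+\sum t_iv_i$ in one of the cones, with $k\in K$, and number the generators so that $t_1\ge t_2\ge\dots\ge0$. If they do not form a flat set, let $h$ be the least index for which $\{v_1,\dots,v_h\}$ is not flat. We show that $t_h$ is bounded independently of $x$.

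The point $y=k+\sum_{i<h}t_iv_i$ lies in $X$ and has $Uy=Uk$. Expand $q$ about $k$. Use the Lipschitz property of the seminorms, and use Lemma 2 together with Lemma 1(a). For constants $a,b>0$ independent of $x$, we obtain

$$1\ \ge\ F(x)-F(y)\ \ge\ \sum_{i,l}q_{il}t_it_l+a\sum_{Uv_i\ne0}t_i^3-b(1+t_h).\tag{3.7}$$

Let $S$ be the total of the nonnegative terms in the two sums. Suppose that $q_{il}<0$. By Lemma 1(b), at least one of $Uv_i,Uv_l$ is nonzero, so the cube of the corresponding coefficient occurs in $S$. By (3.6), the square or the cube of the other coefficient also occurs in $S$. Hence $t_it_l=O(1+S^{5/6})$. The negative terms in the two sums therefore total at least $-S/2-O(1)$.

If $Uv_h\ne0$, then $S\ge at_h^3$. Otherwise $q_{ih}\neq0$ for some $i\le h$. This number is positive by Lemma 1(b), so $S\ge q_{ih}t_h^2$. In either case (3.7) bounds $t_h$, by a constant $T$ say.

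It follows that the level set $\{x\in X:F(x)\le v+1\}$ is covered by finitely many sets $K'+D\subset X$. Here $K'=K+\sum_i[0,T]v_i$ is a polytope, and $D$ is generated by a flat set. For $k\in K'$ and $d\in D$,

$$f(k+d)=f(k)+\nabla q(k)^Td.$$

To prove (a), it now suffices to show that $\psi(k)=\inf_{d\in D}F(k+d)$ attains its infimum on $K'$.

Write $\|A_jx\|=\max_{\|w_j\|\le1}w_j^TA_jx$. Since $w=(w_1,\dots,w_p)$ ranges over a compact convex set, the minimax theorem [18, Corollary 37.3.2] gives

$$\psi(k)=f(k)+\max_{w\in\Omega(k)}\sum_jw_j^TA_jk,$$

where

$$\Omega(k)=\Big\{w:\ \|w_j\|\le1\text{ for all }j,\ \ \Big(\nabla q(k)+\sum_jA_j^Tw_j\Big)^Td\ge0\text{ for all }d\in D\Big\}.$$

Each $\Omega(k)$, $k\in K'$, is nonempty because $\psi(k)\ge v$. The graph of $\Omega$ is convex because $\nabla q$ is affine.

We use the semicontinuity argument of Gale, Klee and Rockafellar [11]. Let $k^\nu\to k$ in $K'$. Since $K'$ is a polytope, we can write $k^\nu=(1-\epsilon_\nu)k+\epsilon_\nu z^\nu$, with $z^\nu\in K'$ and $\epsilon_\nu\to0^+$. Take $w$ optimal for $k$, and any $w^\nu\in\Omega(z^\nu)$. Then $(1-\epsilon_\nu)w+\epsilon_\nu w^\nu$ belongs to $\Omega(k^\nu)$ and tends to $w$. So $\liminf\psi(k^\nu)\ge\psi(k)$. Thus $\psi$ is lower semicontinuous on $K'$, and (a) follows.

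Part (b) is Lemma 4 applied on $x^*+D$. Since $e^Tx(\tau)=O(\tau^{2^p-1})$, part (c) follows from (b). Sharpness is shown in Example (E). ∎

Taking $p=0$ gives the following common extension of the theorems for quadratic and for convex polynomial objectives.

**COROLLARY 2.** *A polynomial whose Hessian is bounded below on $R^n$ attains its infimum on every nonempty polyhedron in $R^n_+$ on which it is bounded below.*

We compare these results with earlier work. For $p=0$, the attainment theorem on sets of type (I) is due to Kummer [12], and the mixed-integer case to Bank and Hansel [4]. Attainment is also known for convex polynomial programs [5], for convex $l_p$ programs [20], and for cubic objectives on polyhedra [2]. Luo and Zhang [14] allowed a nonconvex quadratic objective with one convex quadratic constraint, and the recent preprint [3] allows one convex polynomial constraint. Bertsekas and Tseng [6] give a general framework of sufficient conditions.

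Ahmadi and Zhang [1] showed that, for polynomial programs of fixed degrees, attainment is either automatic or NP-hard to test. Theorems 1 and 3 give a dichotomy of that kind for (P). To our knowledge, the classification by exponents, the role of conjugate pairs, and the reduction in Theorem 4(a) are new.

Two limitations should be noted. The theorem of [8] allows nonlinear constraints and nonpolynomial $f$, and is not contained in the results above. Also, no analogue of Theorem 2 is given for the exceptional exponents. For positive coefficients and rational exponents, Theorem 3 shows that no such test can give short certificates of nonexistence unless NP = coNP.

In the following examples, constants under the powers are represented by a variable $x_0=1$.

**Example (A)** Minimize $(1+x_1^2)^{1/2}-x_1$ subject to $x_1\ge0$.

The objective is positive and has infimum 0. So Condition 1 is necessary.

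**Example (B)** Let $1<r<2<s$ and $1/r+1/s=1$, and put $\Phi(a,b)=a^r/r+b^s/s-ab$. Minimize

$$\Phi(x_1,x_2)+\Phi(x_1+1,x_2)\quad\text{subject to }x_1,x_2\ge0.$$

By Young's inequality, $\Phi(a,b)\ge0$, with equality only for $b=a^{r-1}$. The two terms cannot both vanish, so the objective is positive. For $x_2=x_1^{r-1}$ and $x_1>0$, it equals

$$\frac{(x_1+1)^r-x_1^r}{r}-x_1^{r-1}\ \le\ \frac{r-1}{2}\,x_1^{r-2},$$

which tends to 0 as $x_1\to\infty$. So Condition 2 is necessary.

**Example (C)** Let $r\ne2$ be allowed with both signs.

Suppose first that $r$ is not an even integer. For $t>1$, the function $h(t)=(1+t^2)^{r/2}$ has the expansion $\sum_{i\ge0}\binom{r/2}{i}t^{r-2i}$, with all coefficients nonzero. For an integer $m>r$, the derivative $h^{(m)}$ therefore tends to 0, and has a constant nonzero sign for $t\ge T$, where $T$ is a sufficiently large integer. The same holds for the finite difference

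$$\sum_{i=0}^m(-1)^{m-i}\binom mi h(t+i),$$

which equals $h^{(m)}(\xi)$ for some $\xi\in(t,t+m)$. This function or its negative is positive on $t\ge T$, with infimum 0.

If $r\ge4$ is an even integer, then every polynomial of degree at most $r$ is a linear combination of $r$-th powers of affine functions. Take $x_1^2+(1-x_1x_2)^2$ on $R^2_+$, which is positive with infimum 0. So Condition 3 is necessary.

**Example (D)** Minimize $x_1^{3/2}+x_2^s-x_1x_2$ subject to $x_1,x_2\ge0$, where $s>2$.

The objective tends to $+\infty$ along every feasible half-line, and (a) and (b) of Theorem 2 hold. By part (c), a minimum exists for $s>3$, while for $s<3$ the program is unbounded below.

**Example (E)** Minimize

$$F(x)=\sum_{j=1}^p\big[(x_{j-1}^2+x_j^2)^{1/2}-x_j\big]\quad\text{subject to }x_0=1,\ x\ge0.$$

Every term is nonnegative, and the curve $x_j=\tau^{2^j-1}$ shows that the infimum is 0. Suppose that $F(x)\le\epsilon\le1/4$. Then $x_{j-1}^2\le2\epsilon x_j+\epsilon^2$ for each $j$. If $x_{j-1}\ge1$, this gives $x_j\ge x_{j-1}^2/(4\epsilon)\ge1$. By induction,

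$$x_p\ge(4\epsilon)^{-(2^p-1)}.$$

Hence neither the degree in Theorem 4(b) nor the exponent in Theorem 4(c) can be improved, even for linear $f$.
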